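# Diagonalizing the graph total variation: exponential failure of the graph Fourier modes and an optimal orthonormal basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian eigenbasis of a graph turns the quadratic variation of a signal into a weighted sum of squared coefficients. We ask how well an orthonormal basis can diagonalize the $\ell_1$ variation $T$, and whether the generalized graph Fourier modes, which minimize $T$ successively, do so. For the modes we determine, up to closure, all initial spectra of signals of given variation. The best constant in Jackson's inequality at the $k$-th mode is exactly $2^{k-2}$, even for unweighted graphs, and on a weighted path the loss can be exponential in the number $n$ of vertices. In contrast, every connected undirected weighted graph has an orthonormal basis with
$$T(x)\le\sum_k|\langle x,v_k\rangle|\,T(v_k)\le C\log n\cdot T(x)\quad\text{for all }x,$$
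and the order $\log n$ is optimal.

**Key words:** graph Fourier modes, total variation, Jackson inequality, orthonormal basis, hierarchical decomposition

## 1 Introduction

Frequency analysis on a graph rests on the principle that a signal of small variation has little energy at high frequencies. For the Laplacian basis this holds because the basis diagonalizes the Laplacian form. Several definitions of the graph Fourier transform [7, 12, 14] replace that form by a positively homogeneous variation, which on an undirected graph is
$$T(x)=\sum_{i<j}w_{ij}|x_i-x_j|.$$
Given an inner product $\langle x,y\rangle=x^\top Qy$ with $Q$ diagonal and positive, the generalized graph Fourier modes are chosen successively by
$$u_k\in\operatorname{argmin}\{T(x)\mid \|x\|=1,\ x\perp u_1,\dots,u_{k-1}\}.\tag{1.1}$$
Qi, Huang, Yang and Huang [9] treat (1.1) by a proximal algorithm with a d.c. step (PS-DCA). To select the subgradient for that step, they enclose $\partial T(0)$ in a rectangular box whose axes form an orthonormal basis $V$. They leave the construction of a good $V$ to future work.

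Both uses of a basis lead to the same quantity. Every orthonormal basis satisfies $T(x)\le\sum_k|\langle x,v_k\rangle|T(v_k)$. We define its *defect* $\kappa(V)$ as the least constant such that
$$\sum_k|\langle x,v_k\rangle|\,T(v_k)\le\kappa(V)\,T(x)\quad\text{for all }x.\tag{1.2}$$
The defect measures how well the box fits $\partial T(0)$. If the basis is ordered by increasing variation, (1.2) also gives the Jackson inequality
$$T(v_k)\Big(\sum_{j\ge k}\langle x,v_j\rangle^2\Big)^{1/2}\le\kappa(V)\,T(x).$$
How large is the defect of the modes, and how small can the defect of a basis be?

Fast coefficient decay was observed numerically in [14] for a Haar-type substitute for the modes. Haar coefficients of planar functions of bounded variation are estimated in [4]. For general graphs, spanning tree wavelets [13] control the number of nonzero coefficients by the number of jumps, but this does not give (1.2). Successive minimization as in (1.1) also occurs in operator theory [6], and a sharp loss of order $2^k$ is known for a different greedy rule [2].

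The closest work on the second question concerns approximating all cuts of a graph by one tree [10]. Räcke and Shah [11] obtained the factor $O(\log n\log\log n)$, and tight bounds are the subject of the recent preprint [15]. Tree approximation does not involve orthogonality. As we shall see, orthogonality costs a factor of order $\log n$ even on a path, so the task is to keep the two losses from multiplying.

In this paper we show that, for $Q=I$, the worst-case defect is $2^{\Theta(n)}$ for the modes and $\Theta(\log n)$ for the best basis. We also show that one elementary family of inequalities is the only restriction on the initial spectrum of a signal with respect to the modes.

Section 2 fixes notation and Section 3 treats the modes. Section 4 constructs a hierarchical decomposition, from which Section 5 obtains the optimal basis. Section 6 returns to PS-DCA, and Section 7 concludes.

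## 2 Notations and preliminaries

Graphs are undirected and connected, with vertex set $\mathcal V=\{1,\dots,n\}$, $n\ge2$. The diagonal of $Q$ defines a measure $\mu$ on $\mathcal V$, called mass. Integrals, adjoints, the norm $\|x\|_1=\int|x|$ and the mean $\bar x_S$ of $x$ on $S$ refer to $\mu$. For operators, $\|\cdot\|_1$ is the induced norm. We put
$$E(x)=T(x)/\|x\|,\qquad b(S)=T(\mathbf 1_S),\qquad N=\operatorname{tr}Q/\min_iQ_{ii}.$$
Thus $N=n$ when $Q=I$. The symbol $\lesssim$ hides an absolute constant.

By the coarea formula, $T(x)=\int T(\mathbf 1_{\{x>s\}})\,ds$. If $V$ contains a constant vector, the left side of (1.2) is a seminorm vanishing on constants. It then suffices to verify (1.2) for indicators of sets.

**Lemma 2.1.** *On any finite measure space, the mean-zero functions have an orthonormal basis $(z_i)$ such that $\sum_i|\langle y,z_i\rangle|\,\|z_i\|_1\le192\|y\|_1$ for every mean-zero $y$.*

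The proof, in Appendix A, uses dyadic blocks in the spirit of Olevskii's matrices [8].

## 3 Spectra with respect to the graph Fourier modes

For a choice of modes and a signal $x$, write
$$\lambda_k=T(u_k),\qquad a_k=|\langle x,u_k\rangle|,\qquad r_k=\Big(\sum_{j\ge k}a_j^2\Big)^{1/2}.$$

### 3.1 The attainable spectra

**Theorem 3.1.** *Let $K\ge2$. If $n\ge K$ and $T(x)=1$, then*
$$0\le\lambda_2\le\dots\le\lambda_K,\qquad \lambda_kr_k\le\tau_k:=1+\sum_{2\le j<k}\lambda_ja_j\quad(2\le k\le K).\tag{3.1}$$
*Conversely, let nonnegative numbers $\lambda_2,\dots,\lambda_K,a_2,\dots,a_K,r_{K+1}$ satisfy (3.1), where $r_k^2=a_k^2+r_{k+1}^2$. Then they are a limit of such data for signals with $T(x)=1$ on unweighted graphs with $Q=I$, whichever minimizers are chosen in (1.1).*

**Proof.** The feasible sets in (1.1) decrease, so $\lambda_k$ is nondecreasing. The vector $y=x-\sum_{j<k}\langle x,u_j\rangle u_j$ is orthogonal to $u_1,\dots,u_{k-1}$. Hence $\lambda_kr_k\le T(y)\le\tau_k$.

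For the converse, multiply all $a_j$ and $r_{K+1}$ by a number slightly less than $1$, and then perturb. We may thus assume that the given numbers are positive rationals and that all inequalities in (3.1) are strict.

Take a large, sufficiently divisible integer $m$ and an integer $M\ge m^2$. Form cliques $C_j$ of size $(ma_j)^2$ for $2\le j\le K$, a clique $C_*$ of size $(mr_{K+1})^2$, and a clique $C_0$ of size $M$. Join $C_*$ to $C_j$ by $m\lambda_ja_j$ edges and to $C_0$ by $m$ edges, so that all joining edges form a matching. Put $x=m^{-1}\mathbf 1_{\mathcal V\setminus C_0}$. Then $T(x)=1$.

We first show that $u_1,\dots,u_K$ are constant on each clique. Write a vector as $y=y'+y''$, where $y'$ is constant and $y''$ has mean zero on each clique. If $s$ is the smallest clique size, the clique edges contribute at least $\frac s2\|y''\|_1$ to $T(y)$. The matching contributes at least $T(y')-\|y''\|_1$. Thus
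$$T(y)\ge T(y')+(s/2-1)\|y''\|.$$
Also $E(y')\le(\sum_Cb(C)^2/|C|)^{1/2}\le\Lambda$, with $\Lambda$ independent of $m$ and $M$. Fix $m$ so that $s/2-1>\Lambda$. If the preceding modes are constant on cliques and $y$ is orthogonal to them, then so is $y'$. The displayed inequality therefore forces $y''=0$ at a minimizer.

Describe clique-constant vectors, modulo constants, by $z_j=m(y_{C_j}-y_{C_0})$ for $j\in\{2,\dots,K,*\}$. Then
$$T=|z_*|+\sum_{j=2}^K\lambda_ja_j|z_j-z_*|.$$
As $M\to\infty$, the squared norm of the mean-zero representative tends to $\|z\|_\circ^2=r_{K+1}^2z_*^2+\sum_ja_j^2z_j^2$. On the subspace $z_2=\dots=z_{k-1}=0$ we have
$$T=\tau_k|z_*|+\sum_{j\ge k}\lambda_ja_j|z_j-z_*|,\qquad \|z\|_\circ\le r_k|z_*|+\sum_{j\ge k}a_j|z_j-z_*|.$$
By strictness, $T\ge\lambda_k\|z\|_\circ$ there, with equality exactly on the $k$-th coordinate axis. Induction on $k$ and compactness show that $u_k$ converges, up to sign, to the unit vector on that axis. Since $x$ corresponds to $z=\mathbf 1$, its data converge to the prescribed numbers. ∎

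**Corollary 3.2.** *Let $k\ge3$ and $\delta=r_k/r_2>0$. Then*
$$\lambda_kr_k\le\Big(1+\sqrt{1-\delta^{2/(k-2)}}\Big)^{k-2}T(x)\le2^{k-2}T(x).$$
*Both bounds are sharp, even for unweighted graphs with $Q=I$. The defect of the modes is at most $2^{n-1}$.*

**Proof.** Let $T(x)=1$ and $s_j=a_j/r_j$, with $s_j=0$ if $r_j=0$. By (3.1), $\tau_{j+1}\le(1+s_j)\tau_j\le2\tau_j$, which gives the last assertion. Moreover $\prod_{j=2}^{k-1}(1-s_j^2)=\delta^2$. Jensen's inequality for the concave function $t\mapsto\ln(1+\sqrt{1-e^{-t}})$ gives the first bound.

Equality holds for $r_j=\delta^{(j-2)/(k-2)}$ and $\lambda_j=\tau_j/r_j$ ($2\le j\le k$), with $r_{k+1}=0$. These numbers satisfy (3.1), so Theorem 3.1 applies. Letting $\delta\to0$ gives $2^{k-2}$. ∎

**Remark 1.** The extremal data have $\lambda_2r_2=1$, while $\lambda_k/\lambda_2\to\infty$ as $k\to\infty$ for fixed $\delta<1$. So a mean-zero signal can have $E(x)$ arbitrarily close to the minimum $\lambda_2$ and still carry 99% of its energy at frequencies above any prescribed multiple of $\lambda_2$.

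### 3.2 Exponential growth on a weighted path

The preceding graphs are very large compared with $k$. Growth exponential in $n$ comes from a different mechanism, in which the modes develop tails close to alternating Fibonacci sequences.

**Theorem 3.3.** *There is $c>0$ such that, for every $n\ge2003$, some weighted path on $n$ vertices with $Q=I$ satisfies*
$$\lambda_k|\langle\mathbf 1_{\{1\}},u_k\rangle|\ge c\cdot1.01^k\,T(\mathbf 1_{\{1\}})\qquad(3\le k\le n-2000).$$

**Proof.** Start from $\pi_2=(-1,1)$. For $2\le j\le n-2001$, let $\alpha_j=\|\pi_j\|^2$, let $\sigma_j$ be the sum of the entries of $\pi_j\in\mathbb R^j$, and set
$$\epsilon_j=\frac{\sigma_j+1}{n-j-1},\qquad q_j=\frac{1+\epsilon_j}{\alpha_j+\epsilon_j\sigma_j},\qquad\pi_{j+1}=(-q_j\pi_j,1).$$
Then $\alpha_{j+1}=1+q_j^2\alpha_j$ and $\sigma_{j+1}=1-q_j\sigma_j$. Induction gives $\frac32\le\alpha_j\le2$, $0\le\sigma_j\le1$, $\epsilon_j\le10^{-3}$ and
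$$\frac1{\alpha_j}\le q_j\le\frac{1.001}{\alpha_j},\qquad1+\frac1{\alpha_j}\le\alpha_{j+1}\le1+\frac{1.003}{\alpha_j}.\tag{3.2}$$
Give the edge $\{j,j+1\}$ the weight $w_j$, where $w_1=1$, $w_2=\frac{14}{11}$ and $w_{j+1}=\rho_jw_j$. Here $\rho_j=q_j+\frac7{11}(1+q_j)$ for $j\le n-2001$, and $\rho_j=2$ afterwards. Then $\rho_j>1.45$, and by induction the variation of $\pi_j$ on the first $j$ vertices is $\frac{11}7w_j$.

We claim that the orthogonal complement of $u_1,\dots,u_j$ is
$$X_j=\Big\{x\ \Big|\ \sum_ix_i=0,\ (x_1,\dots,x_j)=x_j\pi_j\Big\}.$$
A minimizer of $E$ on a subspace of mean-zero vectors is a multiple of a vertex of the polytope $\{T\le1\}$ in that subspace, because $\|\cdot\|^2$ is strictly convex.

For $u_2$ the vertices are centered steps, with ratios $w_i/\sqrt{i(1-i/n)}$. This ratio is below $0.91$ for $i=2$ and at least $1$ otherwise. The claim for $j=2$ follows.

Assume the claim for some $j\le n-2001$. On $X_j$,
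$$T(x)=\tfrac{11}7w_j|x_j|+\sum_{i\ge j}w_i|x_i-x_{i+1}|.$$
In the coordinates $x_j$ and $x_i-x_{i+1}$ this is a weighted $\ell_1$ norm restricted to a hyperplane. Each vertex therefore has at most two nonzero coordinates. Up to scaling, the candidates are:

- $y^h$, for $h\ge0$, consisting of $\pi_j$, then $h$ ones, then a constant $-\eta$;
- vectors consisting of $l\ge j$ zeros, then $h\ge1$ ones, then a constant $-\eta$.

In each case $\eta\ge0$ is determined by the zero sum. For the first family,
$$T(y^h)=\tfrac{11}7w_j+(1+\eta)w_{j+h},\qquad\alpha_j+h\le\|y^h\|^2\le(1+\eta)(\alpha_j+h).$$
Put $R_h=(\frac{11}7w_j+w_{j+h})/\sqrt{\alpha_j+h}$. Then $E(y^0)\ge R_0/\sqrt{1.001}$ and $E(y^1)\le1.001R_1$. For $h\ge2$ we have $w_{j+h}\ge\frac{11}7w_j$, and hence $E(y^h)\ge R_h$. With $z=\sqrt{1+q_j}\in[1,1.292]$,
$$\frac{R_1}{R_0}\le\sqrt{1.001}\Big(\frac2{9z}+\frac{7z}{11}\Big)<0.995,$$
$$\frac{R_{h+1}}{R_h}\ge\frac{11/7+1.45^2}{11/7+1.45}\sqrt{\frac57}>1.02\qquad(h\ge1).$$
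A vector of the second family has ratio
$$\frac{w_l+(1+\eta)w_{l+h}}{\sqrt{h(1+\eta)}}\ge\frac{1+1.45^h}{\sqrt h}\,w_j>2.19\,w_j>R_0.$$
Thus $u_{j+1}=\pm y^1/\|y^1\|$. For $x\in X_j$,
$$\langle x,y^1\rangle=(\alpha_j+\epsilon_j\sigma_j)x_j+(1+\epsilon_j)x_{j+1},$$
which proves the claim for $j+1$.

Since $T(y^1)\ge3.02\,w_j$ and $\|y^1\|^2\le3.003$, we obtain
$$\lambda_{j+1}|\langle\mathbf 1_{\{1\}},u_{j+1}\rangle|\ge w_j|\pi_j(1)|=w_2\prod_{i=2}^{j-1}\rho_iq_i.$$
Five applications of (3.2), starting from the lower bound $\frac32$, give $\alpha_i\le1.622$ for $i\ge7$. For these $i$ we have $q_i>0.616$ and $\rho_iq_i>1.01$. Finally, $T(\mathbf 1_{\{1\}})=1$. ∎

## 4 A hierarchical decomposition adapted to $T$ and $Q$

We now turn to the construction of a good basis. Rescaling $Q$ does not affect defects, so assume $\min_iQ_{ii}=1$. Put $L=\lceil\log_2N\rceil$.

Regard each edge as two opposite arcs of the same weight. For an arc $e$, let $x_e$ be the value of $x$ at its tail. Let $\partial S$ be the set of arcs leaving $S$, whose total weight is $b(S)$.

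A *hierarchy* $\mathcal H$ is a family of nonempty sets, any two nested or disjoint, containing $\mathcal V$ and all singletons. Let $H^+$ be the parent of $H$, and let $H_e$ be the smallest member containing both ends of $e$. Define
$$\phi(H)=\frac1{\mu(H)}\sum_{e:\,H_e=H}w_e\qquad(|H|\ge2).$$
On singletons put $\phi=\infty$, with the convention $\infty\cdot0=0$.

**Proposition 4.1.** *There is a hierarchy with the following property. For every $x=\mathbf 1_A$ there are numbers $t_H$, with $t_{\{i\}}=x_i$, such that*
$$\Gamma:=\sum_{H\ne\mathcal V}b(H)|t_H-t_{H^+}|+\sum_H\phi(H)\int_H|x-t_H|\lesssim L\,T(x).$$

The bound on the first sum alone is a tree approximation of cuts as in [10, 11, 15], for which we claim no novelty. The second sum ties the same labels to $\mu$. In the proof, splitting and merging along a cut go back to [10, 11], and the first term of $\Psi$ is a logarithmic version of Dasgupta's cost [5].

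**Proof.** Consider a hierarchy $\mathcal H$ together with partitions $\mathcal P_0,\dots,\mathcal P_L\subseteq\mathcal H$ of $\mathcal V$. Require that each partition refines the next, that $\mathcal P_L=\{\mathcal V\}$, and that every non-singleton in $\mathcal P_j$ has mass at most $2^j$. Taking singletons for all $j<L$ shows that such systems exist.

A *cell* is a set $S\in\mathcal P_j$ together with its level $j$. Put $\vartheta_S=\min\{1,2^{-j}\mu(S)\}$, and choose the system that minimizes
$$\Psi=\sum_ew_e\ln\mu(H_e)+\sum_{\text{cells }S}b(S)(1+\vartheta_S).$$
Each arc contributes between $0$ and $3Lw_e$ to $\Psi$. Let $\mathcal N_S$ be the set of arcs for which $S$ is the lowest cell containing both ends, and let $c_S$ be its weight. Let $m_S\in\{0,1\}$ be a value taken by $x$ on at least half the mass of $S$, and put
$$g_S=\sum_{e\in\partial S}w_e|x_e-m_S|,\qquad f_S=\sum_{e\in\mathcal N_S}w_e|x_e-m_S|.$$
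We compare the minimizer with three other systems.

*First comparison.* If $S\in\mathcal P_j$ and $\vartheta_S\le\frac12$, we may replace its children in $\mathcal P_{j-1}$ by $S$ itself. Minimality gives $b(S)+c_S\le b(S)(1+2\vartheta_S)$, that is,
$$c_S\le2\vartheta_Sb(S).\tag{4.1}$$

*Second comparison.* Split every member of $\mathcal H$ and of $\mathcal P_0,\dots,\mathcal P_{L-1}$ along $A$, and retain $\mathcal V$ as the root. Call the new partitions $\mathcal P'_j$. The arcs cut by $A$ have total weight $2T(x)$, so they raise $\Psi$ by at most $6L\,T(x)$.

If the tail of $e$ lies in $S$, the piece of $S$ containing it has mass $(1-|x_e-\bar x_S|)\mu(S)$. Hence the contribution of an uncut arc drops by at least
$$w_e\Big(|x_e-\bar x_{H_e}|+\sum_{S:\,e\in\partial S}\vartheta_S|x_e-\bar x_S|\Big).$$
For a cut arc this expression is at most $2Lw_e$. Since $|x_e-m_S|\le2|x_e-\bar x_S|$, minimality yields
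$$\sum_ew_e|x_e-\bar x_{H_e}|+\sum_S\vartheta_Sg_S\lesssim L\,T(x).\tag{4.2}$$

*Third comparison.* For $S\in\mathcal P_j$ with $j\ge1$, let $S^-=\{i\in S\mid x_i\ne m_S\}$. Its mass is at most $2^{j-1}\vartheta_S$. Starting from the split system, merge all parts of $\mathcal P'_{j-1}$ lying in $S^-$, for all cells $S$ at once. The new partition at level $j-1$ still refines $\mathcal P'_j$, so the system is admissible.

Each merger changes $\Psi$ by at most $\vartheta_Sb(S^-)-f'_S$, where $f'_S$ is the weight of the arcs of $\mathcal N_S$ with both ends in $S^-$. An arc leaving $S^-$ is either counted in $g_S$ or cut by $A$. Therefore
$$\sum_Sf'_S\le6L\,T(x)+\sum_S\vartheta_Sg_S+2L\,T(x).$$
Since $\sum_S(f_S-f'_S)\le2T(x)$, we get
$$\sum_Sf_S\lesssim L\,T(x).\tag{4.3}$$

*The labels.* Put $\eta_S=\min\{1,4\vartheta_S\}$, which equals $1$ at levels $L$ and $0$. Define downwards
$$p_S=(1-\eta_S)p'_S+\eta_Sm_S,$$
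where $p'_S$ is the label of the parent cell. Let $d_S=\sum_{e\in\partial S}w_e|x_e-p'_S|$, so that $b(S)|p'_S-m_S|\le d_S+g_S$. By (4.1), $(1-\eta_S)c_S\le\eta_Sb(S)/2$. Hence
$$\sum_{e\in\mathcal N_S}w_e|x_e-p_S|\le f_S+\tfrac12\eta_S(d_S+g_S).$$
The arcs leaving the children of $S$ form $\partial S\cup\mathcal N_S$. It follows that
$$\sum_{R\text{ child of }S}d_R\le(1-\tfrac12\eta_S)d_S+\tfrac32\eta_Sg_S+f_S.$$
Sum this over all cells. As $d_S=0$ at the root, (4.2) and (4.3) give $\sum_S\eta_Sd_S\lesssim L\,T(x)$. Consequently,
$$\sum_Sb(S)|p_S-p'_S|+\sum_S\sum_{e\in\mathcal N_S}w_e|x_e-p_S|\lesssim L\,T(x).\tag{4.4}$$

For $H\in\mathcal H$, let $t_H$ be the label of the lowest cell containing $H$. Every cell that contains $H$ but not $H^+$ equals $H$ as a set. So the first sum in (4.4) bounds the first sum in $\Gamma$. If $e\in\mathcal N_S$ and $H=H_e$, then $t_H=p_S$, and since $x$ is an indicator,
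$$\frac1{\mu(H)}\int_H|x-t_H|\le|x_e-\bar x_H|+|x_e-p_S|.$$
Thus (4.2) and (4.4) bound the second sum in $\Gamma$. ∎

Next we regroup the hierarchy by frequency. Let $\beta=500$ and $\Phi(H)=\sum_{H'\supseteq H}\phi(H')$. The maximal members $H$ with $\Phi(H)>\beta^k$ form a partition $\mathcal R_k$. These partitions are nested and consist of singletons for large $k$. Fix $k_0$ with $\mathcal R_{k_0}=\{\mathcal V\}$.

From now on, $S$ denotes a member of $\mathcal R_k$ together with its index $k\ge k_0$, and $P$ denotes the member of $\mathcal R_{k-1}$ containing it. Terms involving $P$ are omitted when $k=k_0$.

**Lemma 4.2.** *For each $P\in\mathcal R_{k-1}$,*
$$\sum_{S\subseteq P}b(S)\le b(P)+\beta^k\mu(P).\tag{4.5}$$
*For every $x=\mathbf 1_A$ there are numbers $s_S$ such that*
$$\sum_{k,S}\Big(b(S)|s_S-s_P|+\beta^k\int_S|x-s_S|\Big)\lesssim L\,T(x).\tag{4.6}$$

**Proof.** Call an arc of $\partial S$ *outer* if it leaves $P$, and *inner* otherwise. Write $b(S)=b^o(S)+b^i(S)$ accordingly. An inner arc has $H_e\subseteq P$ and $\beta^{k-1}<\Phi(H_e)\le\beta^k$. Moreover,
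$$\sum_{H:\,\Phi(H)\le\beta^k}\phi(H)\mathbf 1_H\le\beta^k.\tag{4.7}$$
Integration gives $\sum_{S\subseteq P}b^i(S)\le\beta^k\mu(P)$, which is (4.5).

Let $\omega_k(H)$ be the length of $(\Phi(H^+),\Phi(H)]\cap(\beta^{k-1},\beta^k]$, where $\Phi(\mathcal V^+)=0$. Then
$$\sum_k\omega_k(H)\le\phi(H),\qquad\sum_{H\supseteq S}\omega_k(H)\ge\beta^k/2.$$
Choose $H(S)\supseteq S$ minimizing $\int_S|x-t_H|$ subject to $\omega_k(H)>0$. Then $H(S)\subseteq P$, and averaging gives
$$\sum_{k,S}\beta^k\int_S|x-\bar x_S|\le2\sum_{k,S}\beta^k\int_S|x-t_{H(S)}|\le4\Gamma.\tag{4.8}$$

Let $\nu_S=\sum_{S\subseteq H\subsetneq P}|t_H-t_{H^+}|$. In the first sum of $\Gamma$, each arc pays the variation of $t$ along the chain from its tail to $H_e$. Dividing these chains at the partitions $\mathcal R_k$ gives
$$\sum_{k,S}\Big(b^o(S)\nu_S+\sum_{e\in\partial S\text{ inner}}w_e|t_S-t_{H_e}|\Big)\le\Gamma.\tag{4.9}$$
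Using $\mu(H)|t_H-\bar x_P|\le\int_H|x-t_H|+\int_H|x-\bar x_P|$ together with (4.7)–(4.9), we obtain
$$\sum_{k,S}b^i(S)|t_S-\bar x_P|\lesssim\Gamma.\tag{4.10}$$

Set $s_S=\bar x_S$ if $b(S)\le\beta^k\mu(S)$, and $s_S=t_S$ otherwise. Then
$$\zeta_S:=b(S)|s_S-t_S|+\beta^k\mu(S)|s_S-\bar x_S|=\min\{b(S),\beta^k\mu(S)\}\,|\bar x_S-t_S|.$$
Split the minimum according to $b=b^o+b^i$ and apply the triangle inequality:
$$\zeta_S\le\beta^k\mu(S)\big(|\bar x_S-t_{H(S)}|+|\bar x_S-\bar x_P|\big)+b^o(S)\nu_S+b^i(S)|t_S-\bar x_P|.$$
So $\sum_{k,S}\zeta_S\lesssim\Gamma$ by (4.8)–(4.10). With (4.8), this bounds the integrals in (4.6). Finally,
$$\sum_{S\subseteq P}b(S)|s_S-s_P|\le\beta\zeta_P+\sum_{S\subseteq P}\big(\zeta_S+b^o(S)\nu_S+b^i(S)|t_S-\bar x_P|\big),$$
which bounds the remaining terms. ∎

## 5 An orthonormal basis of optimal defect

If $b(S)$ is much larger than $\beta^k\mu(S)$, then $\mathbf 1_S$ has too much variation for level $k$. On such sets we prescribe the value of a function instead of leaving it free. Put
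$$\theta_S=\min\{1,\,2\beta^{k+1}\mu(S)/b(S)\},$$
with $\theta_S=1$ when $b(S)=0$. Call $S$ *free* if $\theta_S=1$, and *bound* otherwise. Define averaging functionals recursively by
$$\ell_S(y)=(1-\theta_S)\ell_P(y)+\theta_S\bar y_S,$$
and let
$$F_ky=\sum_{S\in\mathcal R_k\text{ free}}\bar y_S\mathbf 1_S,\qquad B_ky=\sum_{S\in\mathcal R_k\text{ bound}}\ell_P(y)\mathbf 1_S,\qquad Y_k=\{y\mid y=F_ky+B_ky\}.$$
If $y\in Y_{k-1}$, then $y=\ell_P(y)$ on every $P\in\mathcal R_{k-1}$, so $y\in Y_k$. Thus the spaces $Y_k$ increase from the constants at $k=k_0$ to $\mathbb R^n$ for large $k$. They satisfy the following Bernstein and Jackson estimates.

**Lemma 5.1.** *We have $\|B_k\|_1\le3/\beta$, and*
$$T(y)\le3\beta^{k+1}\|y\|_1\qquad(y\in Y_k).\tag{5.1}$$
*For every $x=\mathbf 1_A$,*
$$\sum_k\beta^k\|x-F_kx-B_kx\|_1\lesssim L\,T(x).\tag{5.2}$$

**Proof.** Put $b^*(S)=b(S)+\beta^{k+1}\mu(S)$. The definition of $\theta_S$ gives
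$$(1-\theta_S)b^*(S)\le(1-\tfrac12\theta_S)b(S),\qquad\theta_Sb^*(S)\le3\beta^{k+1}\mu(S).$$
For any $y$ and any numbers $s_S$, let $\Delta_k=\sum_{S\in\mathcal R_k}b^*(S)|\ell_S(y)-s_S|$, with $\Delta_{k_0-1}=0$. By (4.5),
$$\Delta_k+\frac12\sum_{S\in\mathcal R_k}\theta_Sb(S)|\ell_P(y)-s_S|\le\Delta_{k-1}+\sum_{S\in\mathcal R_k}\Big(b(S)|s_S-s_P|+3\beta^{k+1}\int_S|y-s_S|\Big).\tag{5.3}$$
Taking all $s_S=0$ and iterating yields
$$\sum_{S\in\mathcal R_k}b(S)|\ell_P(y)|\le\Delta_{k-1}\le6\beta^k\|y\|_1.$$
Bound sets have $\mu(S)<b(S)/(2\beta^{k+1})$, so $\|B_k\|_1\le3/\beta$. For $y\in Y_k$,
$$T(y)\le\sum_{S\in\mathcal R_k}b(S)|\bar y_S|\le(2\beta^{k+1}+6\beta^k)\|y\|_1,$$
which proves (5.1).

Now take $y=x$ and the numbers of Lemma 4.2, and sum (5.3) over $k$. This gives
$$\sum_k\sum_{S\text{ bound}}\beta^{k+1}\mu(S)|\ell_P(x)-s_S|\lesssim L\,T(x).$$
Together with (4.6) and $\int_S|x-\bar x_S|\le2\int_S|x-s_S|$, it implies (5.2). ∎

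The next lemma uses Löwdin's orthogonalization by the inverse square root of a Gram operator, as in the wavelet construction of [1].

**Lemma 5.2.** *For $k>k_0$, the space $Y_k\ominus Y_{k-1}$ has an orthonormal basis $(v_{k,i})_i$ such that $\sum_i|\langle y,v_{k,i}\rangle|\,\|v_{k,i}\|_1\lesssim\|y\|_1$ for all $y\in\mathbb R^n$.*

**Proof.** Put $J_k=(I-B_k)^{-1}F_k=F_k+G_k$ and $\epsilon=1/100$. Since $F_kB_k=0$, the operator $J_k$ is a projection onto $Y_k$, of the same rank as the orthogonal projection $F_k$. Moreover,
$$F_kG_k=0,\qquad\|G_k\|_1\le\epsilon,\qquad J_k^*J_k=F_k+G_k^*G_k.$$
The matrices $F_k$ and $G_k$ are entrywise nonnegative, and $J_k\mathbf 1=\mathbf 1$. Hence $\|J_k^*\|_1\le1$ and $\|G_k^*\|_1\le1$. The orthogonal projection onto $Y_{k-1}$ is
$$\Pi=J_{k-1}(I+G_{k-1}^*G_{k-1})^{-1}J_{k-1}^*,$$
so $\|\Pi\|_1\le2$.

Let $Z$ be the orthogonal projection onto $\mathcal Z=\operatorname{range}F_k\cap\ker F_{k-1}$. This space is the sum of the following subspaces with disjoint supports:

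- for each free $P$, the mean-zero combinations of the indicators of its free children;
- for each free $S$ with bound parent, the multiples of $\mathbf 1_S$.

Thus $\|Z\|_1\le2$, and $\mathcal Z$ has an orthonormal basis $(z_i)$ satisfying the inequality of Lemma 2.1 for all $y\in\mathcal Z$. Every free $P$ has a free child, since otherwise (4.5) would give $2\beta^{k+1}<3\beta^k$. Therefore $\dim\mathcal Z=\dim Y_k-\dim Y_{k-1}$.

Let $M=(I-\Pi)J_kZ$, whose range lies in $Y_k\ominus Y_{k-1}$. Then $M^*M=Z+R$, where
$$R=ZG_k^*G_kZ-ZJ_k^*\Pi J_kZ.$$
For $y\in Y_{k-1}$ we have $y=J_ky=F_{k-1}y+G_{k-1}y$. Since $ZF_k=Z$ and $ZF_{k-1}=0$,
$$\|ZJ_k^*y\|_1=\|Z(G_{k-1}+G_k^*G_k)y\|_1\le4\epsilon\|y\|_1.$$
It follows that $\|R\|_1\le4\epsilon+32\epsilon<\frac12$.

By the binomial series, $O=M(I+R)^{-1/2}$ satisfies $\|O\|_1,\|O^*\|_1\lesssim1$ and $O^*O=Z$. By the dimension count, the vectors $v_{k,i}=Oz_i$ form an orthonormal basis of $Y_k\ominus Y_{k-1}$. Finally, $O^*y\in\mathcal Z$, so
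$$\sum_i|\langle y,Oz_i\rangle|\,\|Oz_i\|_1\lesssim\sum_i|\langle O^*y,z_i\rangle|\,\|z_i\|_1\lesssim\|y\|_1.\qquad∎$$

**Theorem 5.3.** *There is an absolute constant $C$ such that every connected undirected weighted graph, with any positive diagonal $Q$, has a $Q$-orthonormal basis $V$ containing a constant vector and satisfying $\kappa(V)\le C\log N$.*

**Proof.** Combine the normalized constant vector with the bases of Lemma 5.2. Let $x=\mathbf 1_A$. The vector
$$y=x-J_{k-1}x=(I-B_{k-1})^{-1}(x-F_{k-1}x-B_{k-1}x)$$
has the same inner product with each $v_{k,i}$ as $x$ does. By (5.1) and Lemma 5.2,
$$\sum_i|\langle x,v_{k,i}\rangle|\,T(v_{k,i})\lesssim\beta^{k-1}\|x-F_{k-1}x-B_{k-1}x\|_1.$$
Sum over $k$ and apply (5.2). The coarea formula extends the estimate to all signals. ∎

For $Q=I$ the bound is $C\log n$, regardless of the edge weights. This order cannot be improved.

**Theorem 5.4.** *On the unweighted path with $n$ vertices and $Q=I$, every orthonormal basis has defect at least $\frac18\ln n$.*

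The proof is in Appendix B.

**Remark 2.** Let $T(x)=\sum_{i,j}w_{ij}[x_i-x_j]_+$ be the directed variation of a strongly connected graph, and suppose that $T(-x)\le\gamma T(x)$ for all $x$. Applying Theorem 5.3 to $T(x)+T(-x)$ gives a basis with $\sum_kT(\langle x,v_k\rangle v_k)\le C(1+\gamma)\log N\cdot T(x)$.

## 6 Application to the subgradient choice in PS-DCA

Consider the computation of $u_2$ with $Q=I$. Let the columns $v_s$ of $V$ be an orthonormal basis of $\mathbf 1^\perp$, and let $\kappa$ be its defect after a constant vector is adjoined. The rule of [9, §6.2] is based on the box $\mathcal B=\prod_s[-T(v_s),T(v_s)]$. Its deterministic branch, which produces a strictly better point, applies when the candidate $l$ satisfies $E(l)>\min_sT(v_s)$.

**Corollary 6.1.** *For the basis of Theorem 5.3,*
$$(C\log n)^{-1}\mathcal B\subseteq V^\top\partial T(0)\subseteq\mathcal B,$$
*and the deterministic branch applies whenever $E(l)>C\log n\cdot\lambda_2$. On the unweighted path, no orthonormal basis gives the first inclusion with a factor smaller than $\frac18\ln n$.*

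**Proof.** The support functions of $V^\top\partial T(0)$ and $\mathcal B$ are $T(Vz)$ and $\sum_s|z_s|T(v_s)$. Hence the best factor is exactly $\kappa$, and Theorems 5.3 and 5.4 apply. Taking $x=u_2$ in (1.2) gives $\min_sT(v_s)\le\kappa\lambda_2$. ∎

## 7 Conclusion

Successive minimization diagonalizes a quadratic variation, but for the $\ell_1$ variation it can miss by an exponential factor. A different orthonormal basis always comes within $O(\log n)$, and this order is optimal.

Three questions remain. Our construction minimizes $\Psi$ over all hierarchies, and we do not give a polynomial-time algorithm. We do not know whether $\log N$ can be replaced by $\log n$ for arbitrary diagonal $Q$. Finally, for $Q=I$, the exponential base of the worst-case defect of the modes is only located between $1.01$ and $2$.

## Appendix A Proof of Lemma 2.1

Normalize the total mass to $1$. Let $I_0$ consist of a heaviest atom, and let $s_r$ be the mass of $I_0\cup\dots\cup I_r$. While $s_r\le\frac12$, choose an inclusion-minimal set $I_{r+1}$ of unused atoms with mass at least $s_r$. Its mass is at most $2s_r$. The resulting blocks $I_0,\dots,I_p$ satisfy
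$$\mu(I_{r-1})\le\mu(I_r)\le4\mu(I_{r-1}),\qquad\mu(I_p)>\tfrac14.$$
Put $g_r=\mathbf 1_{I_r}/\sqrt{\mu(I_r)}$. The shift
$$Dy=y+\sum_{r=1}^p\langle y,g_r\rangle(g_{r-1}-g_r)$$
maps $g_0^\perp$ isometrically onto $g_p^\perp$, and its inverse is the opposite shift. Since the blocks are disjoint, $\|D\|_1\le3$ and $\|D^{-1}\|_1\le4$.

Let $R$ be the reflection in the hyperplane orthogonal to $h=g_p+\mathbf 1$. It maps $g_p^\perp$ onto $\mathbf 1^\perp$. Since $\|h\|^2=2\|h\|_1$, we have $\|R\|_1\le1+\|h\|_\infty\le4$.

The normalized indicators $e_i$ of the atoms outside $I_0$ form an orthonormal basis of $g_0^\perp$. On that space, $\sum_i|\langle y,e_i\rangle|\,\|e_i\|_1=\|y\|_1$. Hence the vectors $z_i=RDe_i$ have the required property, with constant $12\cdot16=192$. ∎

## Appendix B Proof of Theorem 5.4

We average over step functions, in the manner of Bochkarev [3]. If the defect $\kappa$ is finite, then (1.2) with $x=\mathbf 1$ shows that the nonconstant basis vectors form a basis of $\mathbf 1^\perp$.

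For $1\le j<n$, the vector $\psi_j(i)=\sqrt{2/n}\cos(\pi j(i-\frac12)/n)$ is a unit Laplacian eigenvector with eigenvalue $\omega_j^2$, where
$$\omega_j=2\sin\frac{\pi j}{2n}\in\Big[\frac{2j}n,\frac{\pi j}n\Big].$$
Its consecutive differences are at most $\sqrt{2/n}\,\omega_j$ in absolute value.

For nonzero $v\perp\mathbf 1$, put $f(v)=\sum_{t=1}^{n-1}|\langle\mathbf 1_{\{1,\dots,t\}},v\rangle|$. Summation by parts and the eigenvalue equation give
$$\langle v,\psi_j\rangle^2\le\frac2n\min\Big\{\frac{\pi jf(v)}n,\frac{nT(v)}{2j}\Big\}^2=\frac{\pi f(v)T(v)}n\min\Big\{\frac j{j_0},\frac{j_0}j\Big\}^2,$$
where $j_0^2=n^2T(v)/(2\pi f(v))$. For every $j_0>0$ we have $\sum_{j\ge1}j^{-1}\min\{j/j_0,j_0/j\}^2\le\frac52$. Each step function has variation $1$, so Parseval's identity and (1.2) give
$$\ln n\le\sum_{j=1}^{n-1}\frac1j\sum_k\langle v_k,\psi_j\rangle^2\le\frac{5\pi}{2n}\sum_kf(v_k)T(v_k)\le\frac{5\pi}2\kappa<8\kappa.\qquad∎$$
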